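\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\algo}{\textsc{SafeWindow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}

\title{Bayes-Optimal Safe Exploration and the Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that explores an unknown environment safely must decide where to go and when further exploration no longer pays.
In this paper, we ask whether these decisions can be made Bayes-optimally.
We consider a grid world with a known reward, in which each state is safe independently, with its own known probability of at least $p$.
The answer changes exactly at the site percolation threshold $p_c\approx0.593$.
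For $p>p_c$ and rewards without narrow peaks, our algorithm computes an always-safe policy within $\epsilon$ of the Bayes-optimal value, in time quasi-polynomial in the horizon and $1/\epsilon$.
For $p\le p_c$, approximating that value to inverse-polynomial accuracy is NP-hard.
The algorithm rests on a theorem valid on every undirected graph: if obstacles can be bypassed at bounded cost, then a near-optimal agent needs to remember only logarithmically many steps.
This theorem also gives a fully polynomial approximation scheme for the stochastic Canadian traveller problem on bounded-degree graphs whose independent edge lengths have bounded ratio and boundedly many values.
\end{abstract}

\section{Introduction}

A planetary rover seldom starts from complete ignorance.
Orbital images show where the valuable sites are and suggest how likely each patch of ground is to be traversable.
Only a view from nearby settles whether a patch is safe.
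The rover therefore has to find a safe route as it drives, and every step of this search delays its reward.
At some point, it may do better to give up on a distant site.

\citet{wachi2020} studied this decision in a constrained Markov decision process (MDP).
Their algorithm first expands a safe region and then collects reward in it.
Their rule ES$^2$ ends the expansion when even an optimistic model offers nothing outside the certified region.
Their second rule, P-ES$^2$, weights each future state by its probability of being safe.
It did better in their experiments, but it has no guarantee on the reward.
Both rules address one question: \emph{is more exploration worth its time?}
The exact answer is given by the Bayes-optimal policy.
In this paper, we determine when that policy can be approximated for the independent safety probabilities that P-ES$^2$ implicitly uses.

\paragraph{Related work.}
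Safe exploration with Gaussian processes was developed for bandits by \citet{sui2015} and for MDPs by \citet{turchetta2016}.
Later work made it goal-directed \citep{turchetta2019}, extended it to continuous dynamics \citep{prajapat2024}, and reduced the cost of inference \citep{murali2026}.
These results bound how long exploration lasts.
They do not compare the agent's return with that of the best exploring policy.
For Bayesian exploration of a graph, an index policy is optimal on forests when travel is free \citep{choo2025}.

Our problem is a form of the stochastic \emph{Canadian traveller problem} \citep{papadimitriou1991,polychronopoulos1996}.
With independent edges, that problem is PSPACE-complete \citep{fried2013}, and NP-hard already on series-parallel graphs \citep{vanee2018}.
Exact algorithms exist for directed acyclic graphs and for certain graphs of disjoint paths \citep{nikolova2008}.
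For general undirected graphs, \citet{fried2013} record approximation factors linear in the size of the instance and ask when good approximation is possible.
We know of no earlier approximation scheme for undirected grids or bounded-degree graphs, even for edge lengths in $\{1,2\}$.

Finally, we use several known ideas.
\citet{angel2008} showed that local search routes through a supercritical lattice with constant-factor overhead, and we adapt their procedure as a subroutine.
Our ranking of states resembles the largest-remaining-index algorithm of \citet{varaiya1985}.
We choose a time scale by the energy argument known as quantitative differentiation \citep{cheeger2012}.
The model for a computational threshold at a physical critical point is the hard-core theorem of \citet{weitz2006} and \citet{sly2010}.

\paragraph{Our contributions.}
We propose \algo, which computes a safe and $\epsilon$-Bayes-optimal policy in quasi-polynomial time on every map whose safety probabilities are at least $p>p_c$.
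Direct dynamic programming takes time exponential in the horizon.
We prove NP-hardness for every $p\le p_c$, so the threshold is exact.
Our main technical result is that, when detours have bounded cost, the observations left behind by an advancing agent have bounded value, however many there are.
It holds on every undirected graph, and it yields the approximation scheme for the Canadian traveller problem.

\section{Problem Statement}

The state space is $\mathbb{Z}^2$, and the agent can stay or move to one of four neighbors.
A state $s$ is safe if $g(s)\ge h$ for an unknown safety function $g$.
We call the indicator of this event the \emph{label} of $s$.
Labels are independent, and $s$ is safe with a known probability $p(s)$.
The initial state $s_0$ has $p(s_0)=1$.
At each state that it visits, the agent sees the labels of the four neighbors.

A policy may depend on the whole history and may be randomized.
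It is \emph{safe} if it moves only to states that it has seen to be safe.
It also chooses a time $\tau$ at which exploration ends.
From then on, the agent stays and collects a known reward $r:\mathbb{Z}^2\to[0,1]$.
The value of a policy is
\[
V^\pi=(1-\gamma)\,\E\Bigl[\sum_{t\ge\tau}\gamma^t r(s_t)\Bigr]=\E[\gamma^\tau r(s_\tau)],
\]
and the Bayes-optimal value $V^*$ is its supremum over safe policies.
Every step of exploration is thus charged through the discount.
Reward passed on the way is not counted.
If $r$ takes values in $\{0,1\}$, this makes no difference, and $V^*$ is the normalized optimum of the full discounted return.
We write $H=1/(1-\gamma)$ and assume $H\ge2$ and $\epsilon\le1/2$.
Running times count arithmetic operations and look-ups of $p(\cdot)$ and $r(\cdot)$.

\paragraph{Difficulties.}
The optimal action can depend on every label seen so far.
The agent may turn back, reuse a path that it found earlier, or scout one route in order to decide about another.
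Simply forgetting old labels is unsound, because a planner that forgets believes that it can return and draw a label again.

\paragraph{Assumptions.}
First, we assume a \emph{floor}: $p(s)\ge p$ for all $s$, where $p\in(0,1)$ is a constant.
The probabilities may otherwise vary arbitrarily.

Second, we need some regularity of the reward.
Let $\Lambda(z,k)=\{s:\|s-z\|_\infty\le k\}$, and define
\[
\eta_k(r)=\sup_s\Bigl[r(s)-\max_{z:\,s\in\Lambda(z,k)}\ \min_{s'\in\Lambda(z,k)}r(s')\Bigr].
\]
This is the height of the peaks of $r$ that are too narrow to hold a box of radius $k$.
It is at most $kL$ if $r$ is $L$-Lipschitz for $\|\cdot\|_\infty$.
It is zero if each site can be exploited from distance $k$, that is, if $r(s)=\max_{\Lambda(s,k)}r_0$ for an arbitrary function $r_0$.
We will only need a logarithmic $k$.

\section{Background}

\paragraph{Percolation.}
Paths, circuits and clusters use the four neighbors of a state, while $*$-paths and $*$-circuits also use the diagonals.
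Let $\partial\Lambda(z,k)=\{s:\|s-z\|_\infty=k\}$.
If all states are safe with the same probability, an infinite safe cluster exists exactly when this probability exceeds a constant $p_c$.
We use the following classical estimates \citep{russo1981,kesten1982,aizenman1987}.

\begin{lemma}\label{lem:perc}
Let each state be safe independently with probability $p\in(0,1)$.
There is $c=c(p)>0$ such that the following hold for all $z$ and $k>m\ge1$.
\begin{enumerate}
\item[(i)] If $p>p_c$, an unsafe $*$-path joins $z$ to $\partial\Lambda(z,k)$ with probability at most $e^{-ck}/c$.
\item[(ii)] If $p<p_c$, a safe path joins $z$ to $\partial\Lambda(z,k)$ with probability at most $e^{-ck}/c$.
\item[(iii)] If $p=p_c$, a safe path joins $\Lambda(z,m)$ to $\partial\Lambda(z,k)$ with probability between $c/k$ and $(m/k)^c/c$.
\end{enumerate}
\end{lemma}

By monotone coupling, (i) remains true when $p(s)\ge p$ for all $s$.
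We also use planar duality \citep[Chapter~2]{kesten1982}.
A square annulus contains a safe circuit around its hole unless an unsafe $*$-path crosses it, and every finite safe cluster is surrounded by an unsafe $*$-circuit.

\paragraph{Probability-weighted stopping.}
P-ES$^2$ multiplies the probabilities $p(s)$ along a planned path, so it values a route as if the first hazard ended the mission.
For a constant $p(s)\in(p_c,1)$ and a large target at distance $H$, this product is exponentially small in $H$.
Yet $V^*$ stays bounded away from zero, since hazards can be bypassed in linear time (Appendix~D).
A near-optimal rule must therefore account for the detours.

\section{Algorithm}

Algorithm~\ref{alg} outlines \algo.
It first relaxes the problem by allowing expensive jumps over obstacles.
It then solves the relaxed problem with a short memory.
Finally, it replaces each jump by a safe detour.

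\begin{algorithm}[t]
\caption{\algo}\label{alg}
\textbf{Input}: safety probabilities $p(\cdot)$, reward $r$, discount factor $\gamma$, accuracy $\epsilon$.
\begin{algorithmic}[1]
\STATE Build the jump model on $\Lambda(s_0,n)$
\FOR{each assignment of labels that can be known on first leaving $\Lambda(s_0,\ell)$}
\STATE Condition on it, and freeze all other labels at arbitrary possible values
\STATE Compute the log-values $\hat U$ by shortest paths
\FOR{each frozen label}
\STATE Restore its prior, solve the window problem guided by $\hat U$, and update $\hat U$
\ENDFOR
\ENDFOR
\STATE Optimize the initial phase inside $\Lambda(s_0,\ell)$ by backward induction
\STATE Execute the policy, replacing each jump by a safe detour
\end{algorithmic}
\end{algorithm}

\subsection{Relaxation by Jumps (Step 1)}\label{sec:jump}

A \emph{jump model} consists of a finite connected undirected graph with vertex set $S$ and distance $d$, a positive reward $r$, a discount $\gamma\in(0,1)$, integers $\rho,C\ge1$, and finitely many independent random \emph{features} with finite ranges.
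At a vertex $x$, the agent sees a set $N(x)$ of features.
We require $N(x)\cap N(y)=\emptyset$ whenever $d(x,y)>\rho$.
The agent then has three kinds of action.
\begin{itemize}
\item It can \emph{walk} to a neighbor $y$. The duration is at least $1$ and is a known function of $x$, $y$ and the features in $N(x)$. An infinite duration means that the walk is unavailable.
\item It can \emph{jump} to any $y$ with $1\le d(x,y)\le\rho$. The duration is $B=C\rho$.
\item It can \emph{stop} and receive $\gamma^c r(x)$, where $c$ is the total duration so far.
\end{itemize}
Let $\beta$ be the largest size of a ball of radius $\rho$, and let $\nu$ be the largest number of joint values of a set $N(x)$.
Put $\theta=\log(1/\gamma)$.
The \emph{log-value} corresponding to a value $V$ is $\theta^{-1}\log V$, which is measured in units of time.

For the grid, we set
\begin{equation}\label{eq:param}
\ell=\lceil c_p\log(H/\epsilon)\rceil,\qquad \rho=\ell^4,\qquad n=\ell+\lceil H\log(8/\epsilon)\rceil,\qquad S=\Lambda(s_0,n).
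\end{equation}
The constants $c_p\ge2$ and $C$ depend only on $p$ and are chosen in Appendix~D.
The features are the labels, and $N(x)$ contains those of $x$ and its neighbors.
A walk to a safe state has duration $1$, other walks are unavailable, and the reward is $r+\epsilon/8$.

The agent may be enclosed near its start, and it must not jump out of such an enclosure.
We therefore forbid jumps until it first leaves $\Lambda(s_0,\ell)$, and limit this initial phase to $n$ steps.
We call the result the \emph{relaxed problem}.

\subsection{Planning with a Short Memory (Step 2)}\label{sec:window}

Given a function $\hat U:S\to\mathbb{R}$ and parameters $b$ and $K$, call a trajectory $x_0,x_1,\dots$ \emph{guided} if
\begin{equation}\label{eq:guided}
\hat U(x_t)-\hat U(x_u)\ge8b\qquad\text{whenever }K\le t-u<2K.
\end{equation}
The \emph{window problem} is to find the best policy whose trajectories are guided and have at most $|S|^2$ actions.
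If $\hat U$ approximates the optimal log-values, a guided trajectory never comes back within sight of a feature that it saw $K$ or more actions ago.
Forgetting is then exact, and dynamic programming over the last $2K$ vertices solves the window problem.

We obtain $\hat U$ by making the features random one at a time.
Each change moves the log-values by a bounded amount, so each solution can guide the next.

\subsection{Safe Execution (Step 3)}

The real agent simulates a virtual agent that follows the relaxed policy.
To imitate a jump, it moves toward the landing point, searching locally whenever it is blocked, and then searches a box around that point.
If the virtual agent lands in an inaccessible place, the real agent waits nearby and samples the labels that can never be observed.
Appendix~D gives the details.

\section{Theoretical Results}

Theorems~\ref{thm:super} and~\ref{thm:hard} locate the computational threshold.
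Theorem~\ref{thm:memory} is the general result behind the algorithm, and Theorem~\ref{thm:ctp} applies it to the Canadian traveller problem.
All proofs are in the appendices.

\subsection{Safety and Near-Optimality above the Threshold}

\begin{theorem}\label{thm:super}
Fix $p>p_c$, and assume that $p(s)\ge p$ for all $s$.
In time $\exp(O(\log^{10}(H/\epsilon)))$, \algo\ computes a safe policy $\pi$ and a number $\hat V$ such that
\[
V^\pi\ge V^*-\epsilon-\eta_{2\ell}(r),\qquad |\hat V-V^*|\le\epsilon+\eta_{2\ell}(r),
\]
where $\ell=O(\log(H/\epsilon))$.
The implied constants depend only on $p$.
\end{theorem}

Safety holds with probability one.
The comparison is with all safe policies, including their choice of when to stop, and it applies from the first time step.

\subsection{Hardness at and below the Threshold}

\begin{theorem}\label{thm:hard}
Fix $0<p\le p_c$.
There is a constant $c$ such that computing $V^*$ within $H^{-c}$ is NP-hard under polynomial-time Turing reductions.
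This holds with $H$ given in unary, $p(s)\in\{p,1\}$, $r(s)\in\{0,1\}$, and $\eta_k(r)=0$ for all $k\le H^{1/c}$.
The input lists the finitely many states with $p(s)=1$ or $r(s)=1$.
\end{theorem}

Hence Theorem~\ref{thm:super} holds for no floor $p\le p_c$, unless every problem in NP has a quasi-polynomial algorithm.
The reason is that, without percolation, even a large site can be accessible only rarely.
The agent must then try many sites, and ordering them is a Hamiltonian path problem.

\subsection{Short Memory on General Graphs}

\begin{theorem}\label{thm:memory}
Fix $C$.
For every jump model and $\delta\in(0,1)$, there is $K=O(\rho^2\log(2|S|H/\delta))$ with the following property.
In time $|S|^{O(1)}(\beta\nu)^{O(K)}$, one can compute a policy whose value from every start is at least $1-\delta$ times the optimum, together with these values.
The policy takes at most $|S|^2$ actions.
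It uses only the number of actions taken, the last $2K$ vertices, and the features seen from them.
\end{theorem}

The idea is as follows.
We assign each vertex an index that depends only on the prior.
The agent's \emph{advantage} is its current log-value minus the largest index that it has visited.
Consider a history at which the advantage is as large as possible.
Under optimal play, the log-value grows at rate at least one on average.
Thus the advantage would grow further during any period in which the visited indices rise slowly.
On the other hand, it cannot fall much while they rise quickly, because an agent that ignores the old observations can imitate such a period.
Slow periods must therefore be rare.
The agent then leaves the old region quickly, so its old observations were worth little.
This bounds the advantage by $O(\rho^2)$, independently of the graph and the horizon.
Concentration then shows that optimal trajectories are guided, apart from a $\delta$ fraction of the value.

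\begin{theorem}\label{thm:ctp}
Fix integers $C$ and $\Delta$.
Consider a connected undirected graph of maximum degree $\Delta$, with a start and a goal.
Assume that the edge lengths are independent, that each has a given rational distribution on at most $\Delta$ values in $[1,C]$, and that each is revealed when an endpoint is visited.
A policy whose expected travel length exceeds the minimum by at most $\epsilon$ can be computed in deterministic time polynomial in the input size and $1/\epsilon$.
\end{theorem}

\section{Conclusion}

We have shown that, for independent hazards on a grid, Bayes-optimal safe exploration passes from NP-hard to quasi-polynomially approximable at the percolation threshold.
The cause is that cheap detours make old observations nearly worthless.
Our constants are large, and the results concern complexity rather than practical speed.
We have not treated correlated Gaussian process priors, noisy sensing, unknown rewards, or general rewards collected on the way.
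It also remains open whether Theorem~\ref{thm:super} holds in polynomial time.

\newpage
\section*{Appendices}

\section*{A. Definitions}

Appendices A--C concern an arbitrary jump model.
A walk longer than $B$ is dominated by a jump, so we discard it.
Every action then has duration in $[1,B]$ and moves the agent by at most its duration and at most $\rho$.
Going from $x$ to $y$ by jumps takes time
\[
J(x,y)=B\lceil d(x,y)/\rho\rceil\le B+C\,d(x,y).
\]
We write $N(A)=\bigcup_{x\in A}N(x)$ and $D=2B^2+B$.

\subsection*{A1. Situations}

A \emph{situation} $(x,Z,\kappa)$ consists of a position $x$, a visited set $Z\ni x$, and possible values $\kappa$ of the features in $N(Z)$.
Let $W(x,Z,\kappa)$ be its optimal log-value.
Situations form a finite discounted MDP, so we can fix an optimal policy that is deterministic and stationary.
This policy never repeats a situation, since it would then cycle forever and receive zero.
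It therefore stops after $\tau<|S|^2$ actions.

After $t$ actions, $x_t$, $Z_t$ and $W_t$ denote the position, visited set and log-value.
The elapsed duration is $c_t$, and $\F_t$ is the history.

\subsection*{A2. Index and Advantage}

For $A\subseteq S$, a policy is \emph{$A$-blind} if its choices do not depend on the features in $N(A)$ and it walks only from vertices at distance more than $\rho$ from $A$.
Its payoff does not depend on $N(A)$.
Let $F(x,A)$ be the best log-value of an $A$-blind policy started at $x$.
Clearly, $F$ is nonincreasing in $A$, and
\begin{equation}\label{eq:F}
F(x,A)\ge\theta^{-1}\log r(x),\qquad F(x,A)\ge F(y,A)-J(x,y).
\end{equation}

We rank the vertices as follows.
Let $A^0=S$.
Choose $z_k\in A^{k-1}$ to maximize $F(\cdot,A^{k-1})$ over $A^{k-1}$, with a fixed rule for ties.
Call the maximum $v_k$, and put $A^k=A^{k-1}\setminus\{z_k\}$.
The \emph{index} and its level sets are
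\[
I(z_k)=\min_{j\le k}v_j,\qquad A_m=\{x:I(x)\le m\}.
\]
The \emph{leader} of a nonempty set $Z$ is its first element in the order $z_1,z_2,\dots$, and it has the largest index in $Z$.
We write $M_t=\max_{Z_t}I$, and call $G_t=W_t-M_t$ the \emph{advantage}.

Conditioning on the values of some features gives another jump model, with its own index.
Let $a$ be the largest advantage over all these models and all their situations.
It is a maximum over a finite set.

\subsection*{A3. Tilted Measure}

Run the optimal policy from a situation, and put $X_t=W_t-c_t$.
By the Bellman equation, $e^{\theta X_t}$ is a positive martingale up to time $\tau$.
Define $\Q$ by the density $e^{\theta(X_\tau-X_0)}$.
Thus $\Q(E)$ is the fraction of the optimal value that is earned on the event $E$.
Under $\Q$, the process $e^{-\theta X_t}$ is a martingale, so $X_t$ is a submartingale by Jensen's inequality.

\section*{B. Preliminary Lemmas}

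\begin{lemma}\label{lem:index}
The index has the following properties.
\begin{enumerate}
\item[(i)] $|I(x)-I(y)|\le J(x,y)$.
\item[(ii)] $F(x,A_m)\le m$ for all $x\in A_m$.
\item[(iii)] If $z$ is the leader of $Z$, then $F(x,Z)\ge I(z)-J(x,z)$ for all $x$. Also, $W(x,Z,\kappa)\ge F(x,Z)$ in every situation.
\end{enumerate}
In particular, $I(x)\le W(x,\{x\},\kappa)\le I(x)+a$.
\end{lemma}

\begin{proof}
(i) Let $y=z_j$ and $x=z_k$ with $j<k$, so that $I(x)\le I(y)$.
For $j\le i\le k$, we have $x\in A^{i-1}\subseteq A^{j-1}$.
Hence $v_i\ge F(x,A^{j-1})\ge v_j-J(x,y)$, and therefore $I(x)\ge I(y)-J(x,y)$.

(ii) If $A_m$ is nonempty, it equals $A^{k-1}$ for the first $k$ with $v_k\le m$.

(iii) If $z=z_k$, then $Z\subseteq A^{k-1}$, so $F(z,Z)\ge v_k\ge I(z)$.
Now use \eqref{eq:F}.
Finally, a $Z$-blind policy has the same value for every $\kappa$.
\end{proof}

The next lemma bounds the advantage by the time spent at low indices.

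\begin{lemma}\label{lem:splice}
Let $u\le t\le\tau$ be stopping times.
Let $Y$ be the total duration of the actions between $u$ and $t$ that start in $A_{M_u+D}$, and let $\Psi=F(x_t,Z_t\cup A_{M_u+D})$.
Then
\[
G_u\le D+\E_\Q\bigl[W_t-\Psi+(C+1)Y\mid\F_u\bigr].
\]
\end{lemma}

\begin{proof}
By restarting from the situation at time $u$, we may take $u=0$.
Write $m=M_0$, and fix $\mu\in[m,m+2B^2]$.
We construct an $A_\mu$-blind policy from $x_0\in Z_0\subseteq A_\mu$.

The policy samples substitutes for the features in $N(A_\mu)$, from the prior conditioned on the initial values $\kappa$.
It simulates the optimal policy, using the substitutes on $N(A_\mu)$ and the true features elsewhere.
This virtual trajectory has the law of the original one.

The real agent only has to be at the virtual position when that position is outside $A_\mu$.
It copies a virtual action from $x_j$ if $I(x_j)>\mu+B$.
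This is allowed, because Lemma~\ref{lem:index}(i) gives $d(x_j,A_\mu)>\rho$.
It skips all other actions.
When a skipped action ends outside $A_\mu$, and also at time $t$, it catches up by jumps.
Each catch-up costs at most $B$ plus $C$ times the duration of the actions just skipped.

Skipped actions start in $A_{\mu+B}\subseteq A_{m+D}$.
One that ends outside $A_\mu$ starts at an index in $[\mu-B,\mu+B]$.
Hence the real duration is at most
\[
c_t+CY+Bn_\mu+B,\qquad n_\mu=\#\{j<t:|I(x_j)-\mu|\le B\}.
\]

From $x_t$, the agent follows an optimal $(Z_t\cup A_{m+D})$-blind policy.
Given the virtual history, the features used by that policy still have their prior law, so its log-value is $\Psi$.
The whole construction is $A_\mu$-blind.
Lemma~\ref{lem:index}(ii) therefore gives
\[
\E\exp\bigl(\theta(\Psi-c_t-CY-Bn_\mu-B)\bigr)\le e^{\theta\mu}\le e^{\theta(m+2B^2)}.
\]

Now average over $\mu$, uniformly.
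An action is counted by $n_\mu$ for at most a $1/B$ fraction of the values of $\mu$, and only if it starts in $A_{m+D}$.
So the average of $Bn_\mu$ is at most $Y$.
By convexity,
\[
\E\exp\bigl(\theta(\Psi-c_t-(C+1)Y-m-D)\bigr)\le1.
\]
The density of $\Q$ on $\F_t$ is $e^{\theta(W_t-c_t-W_0)}$, so this reads
\[
\E_\Q\exp\bigl(\theta(G_0+\Psi-W_t-(C+1)Y-D)\bigr)\le1.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $b\ge\max(a,B)$ and $\lambda\ge13C$, and let $n\ge1$ be an integer.
With $\Q$-probability at least $1-n^2e^{-\lambda/(36C^2)}$, the following hold for all $u\le t\le\tau$ with $c_t<nb$.
\begin{enumerate}
\item[(i)] $W_t-W_u\ge(c_t-c_u)/2-2\lambda b$.
\item[(ii)] If the leader of $Z_t$ is one of $x_0,\dots,x_t$, then $|W_t-I(x_t)|\le6C\lambda b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the increments of $W$.
Fix a trajectory and times $u\le t$.
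Condition the prior on everything known at time $u$, and let $I'$ be the new index.
In this model, $W_u$ and $W_t$ are the log-values of situations with visited sets $\{x_u\}$ and $\{x_u,\dots,x_t\}$.
The latter set has diameter at most $c_t-c_u$.
With $e=B+C(c_t-c_u)$, Lemma~\ref{lem:index} and the definition of $a$ give
\[
I'(x_u)\le W_u\le I'(x_u)+a,\qquad I'(x_u)-e\le W_t\le I'(x_u)+e+a.
\]
Hence $|W_t-W_u|\le a+B+C(c_t-c_u)$.

Let $t_j$ be the first $t$ with $c_t\ge jb$, or $\tau$ if there is none.
For $t_j\le t\le t_{j+1}$, we have $c_t-c_{t_j}\le2b$, and thus $|X_t-X_{t_j}|\le6Cb$.
Azuma's inequality for the submartingale $(X_{t_j})$ gives, with $k=j-i>0$,
\[
\Q\bigl[X_{t_j}-X_{t_i}\le-(k/2+\lambda)b\bigr]\le\exp\Bigl(-\frac{(k/2+\lambda)^2}{72C^2k}\Bigr)\le\exp\Bigl(-\frac{\lambda}{36C^2}\Bigr).
\]
Assume that none of these events occurs for $0\le i<j<n$.
Take $i=\lfloor c_u/b\rfloor$ and $j=\lfloor c_t/b\rfloor$.
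Then $X_t-X_u\ge-(c_t-c_u)/2-(\lambda+12C+1/2)b$, which implies (i).

For (ii), let $x_u$ be the leader of $Z_t$.
It is also the leader of $Z_u$, so $W_u\ge M_t$ by Lemma~\ref{lem:index}(iii).
Since $W_t\le M_t+b$, part (i) gives $c_t-c_u\le5\lambda b$ and $W_t\ge M_t-2\lambda b$.
Finally, $0\le M_t-I(x_t)\le B+5C\lambda b$ by Lemma~\ref{lem:index}(i).
These bounds imply (ii).
\end{proof}

\section*{C. Bounded Advantage}

\begin{lemma}\label{lem:main}
There is a positive integer $C_*$, depending only on $C$, such that $a\le C_*B^2$.
\end{lemma}

\begin{proof}
We will choose positive integers $L$ and then $q$, both depending only on $C$.
Suppose that $a\ge4q^qD$.
Pass to a conditioned model and a situation that attain $a$, and run the optimal policy.
With $m=M_0$, we have $W_0=m+a$ and $G_t\le G_0$ for all $t$.

Call an action \emph{low} if it starts in $A_{m+D}$, and let $Y$ be the total duration of the low actions.
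We will prove
\begin{equation}\label{eq:goal}
\E_\Q Y\le\frac{a}{2(C+1)}.
\end{equation}
Apply Lemma~\ref{lem:splice} with $u=0$ and $t=\tau$, where $W_\tau\le\Psi$ by \eqref{eq:F}.
Together with \eqref{eq:goal}, it gives $a\le D+a/2$, a contradiction.
Hence $a<4q^qD\le12q^qB^2$, as required.

\paragraph{Step 1: late actions.}
Let $n-1\ge221C^2$, and apply Lemma~\ref{lem:drift} with $b=a$ and $\lambda=(n-1)/(17C)$.
On its event, suppose that $x_t\in A_{m+D}$ and $c_t<na$.
Either the leader of $Z_t$ lies in $Z_0$, so that $W_t\le m+a$, or part (ii) applies.
In both cases, $W_t\le W_0+6C\lambda a$.
Part (i) then gives $c_t\le16C\lambda a<(n-1)a$.

So a low action starts at an elapsed duration in $[(n-1)a,na)$ with probability at most $n^2e^{-(n-1)/(612C^3)}$.
The actions starting in this interval last at most $2a$ in total.
By summing over $n>L$, we can choose $L$ so that the low actions starting at or after $T=La$ contribute at most $a/(4(C+1))$ to $\E_\Q Y$.

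\paragraph{Step 2: choice of a scale.}
For $y\in[0,T]$, let $t(y)$ be the first $t$ with $c_t\ge y$, or $\tau$ if there is none.
For each $k=0,\dots,q$, cut $[0,T)$ into $q^k$ equal \emph{slots}.
Their width $w$ is always at least $4D\ge12B$.

The actions of a slot $[y,y+w)$ are those between $t(y)$ and $t(y+w)$.
They last at most $2w$ in total.
They last at least $w-B$ if the slot is \emph{complete}, meaning that $c_\tau\ge y+w$.
At most one incomplete slot contains an action.
The \emph{slope} of the slot is $(M_{t(y+w)}-M_{t(y)})/w$.
It lies in $[0,3C]$ by Lemma~\ref{lem:index}(i).

Let $f_k$ be the step function of the slopes at level $k$.
On each of its slots, $f_k$ is the average of $f_{k+1}$.
The differences $f_{k+1}-f_k$ are therefore orthogonal, and $\sum_{k<q}\int_0^T(f_{k+1}-f_k)^2\le9C^2T$.
So there is a deterministic $k<q$ with
\[
\E_\Q\int_0^T(f_{k+1}-f_k)^2\le9C^2T/q.
\]
From now on, we use the slots of level $k+1$, whose width satisfies $w\le T/q$.

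Scan these slots in order, starting outside any run.
A slot outside a run is \emph{idle} if its slope is below $2/3$, and a \emph{trigger} otherwise.
After a trigger, a \emph{run} begins with the next slot.
It lasts through the first slot of slope below $1/3$, or until $T$.
Whether a slot belongs to a run is known when the slot begins.

Let $n_{\rm tr}$ count the triggers.
For each trigger except the last, consider the interval from that trigger through the end of its run.
These intervals are disjoint, and the first and last slopes in each differ by more than $1/3$.
Each interval thus has a level-$k$ boundary in its interior, or contains a slot on which $|f_{k+1}-f_k|\ge1/6$.
There are fewer than $T/(qw)$ such boundaries, so
\begin{equation}\label{eq:trig}
w\,\E_\Q n_{\rm tr}\le w+T/q+36\cdot9C^2T/q\le326C^2T/q.
\end{equation}

\paragraph{Step 3: a run loses little advantage.}
We start with an observation about any slot boundary $u=t(y)$:
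\begin{quote}
$(\ast)$ Among the later slots of slope at least $1/3$, only the first $9C$ can contain an action that starts in $A_{M_u+D}$.
\end{quote}
Indeed, the $j$th such slot visits a vertex of index at least $M_u+jw/3$.
All its vertices then have index at least $M_u+jw/3-3Cw$, which exceeds $M_u+D$ when $j>9C$.

Now let a run begin at time $u$ and end at time $t$.
We claim that
\begin{equation}\label{eq:run}
\E_\Q[G_t-G_u\mid\F_u]\ge-46C^2w.
\end{equation}
Suppose first that all vertices within distance $2w$ of $x_u$ lie in $A_{M_u+D}$.
Then the first slope is at most $D/w<1/3$, so the run has one slot and $M_t\le M_u+D$.
Since $W=X+c$ is a $\Q$-submartingale, \eqref{eq:run} follows.

Otherwise, fix $z$ with $d(x_u,z)\le2w$ and $I(z)>M_u+D$.
We apply Lemma~\ref{lem:splice} to the run.
By $(\ast)$, the duration called $Y$ in that lemma is at most $2w(9C+1)\le20Cw$.
We also have $\Psi\ge M_t-5Cw$, by Lemma~\ref{lem:index}(iii) in each of two cases.
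\begin{itemize}
\item Suppose that $M_t>M_u+D$. The leader of $Z_t\cup A_{M_u+D}$ is then that of $Z_t$. It was first visited in the last two slots of the run, because $M$ strictly increases in the penultimate slot, or in the only slot if there is just one. So it is within distance $4w$ of $x_t$.
\item Suppose that $M_t\le M_u+D$. The run then has one slot, $Z_t\subseteq A_{M_u+D}$, and $d(x_t,z)\le4w$. Hence $\Psi\ge F(x_t,A_{M_u+D}\cup\{z\})\ge I(z)-5Cw\ge M_t-5Cw$.
\end{itemize}
Lemma~\ref{lem:splice} now gives $G_u\le\E_\Q[G_t\mid\F_u]+D+5Cw+20C(C+1)w$, which proves \eqref{eq:run}.

\paragraph{Step 4: idle slots are rare.}
Over any slot, $\Delta G=\Delta X+\Delta c-\Delta M$.
The sum of $\Delta X$ over the slots outside runs has nonnegative $\Q$-expectation, since these slots are selected predictably.
In a complete idle slot, $\Delta c-\Delta M\ge w-B-2w/3\ge w/4$.
In a trigger, and in the single incomplete slot that may contain actions, $\Delta c-\Delta M\ge-3Cw$.

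Let $n_{\rm id}$ count the complete idle slots.
Summing over all slots and using \eqref{eq:run}, we get
\[
0\ge\E_\Q[G_{t(T)}-G_0]\ge\frac w4\,\E_\Q n_{\rm id}-49C^2w\,\E_\Q n_{\rm tr}-3Cw.
\]
By \eqref{eq:trig}, it follows that $w\,\E_\Q n_{\rm id}=O(C^4T/q)$, with an absolute constant.

Apart from the one incomplete slot, a slot that contains an action and has slope below $1/3$ is either complete and idle, or the end of a run.
By $(\ast)$ with $u=0$, at most $9C$ of the other slots contain low actions.
So the low actions starting before $T$ last at most $2w(n_{\rm id}+n_{\rm tr}+1+9C)$.
The expectation of this quantity is $O(C^4La/q)$.
Choose $q$ to make it at most $a/(4(C+1))$.
Together with Step~1, this proves \eqref{eq:goal}.
\end{proof}

\section*{D. Safe Execution}

We return to the grid, with floor $p>p_c$ and the parameters \eqref{eq:param}.
Diameters are taken in $\|\cdot\|_\infty$.
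Let $\Lambda^+=\Lambda(s_0,n+3\rho)$, and let $k(z)$ be the least $k\ge1$ such that $\Lambda(z,k)$ contains a safe circuit surrounding $z$.

\begin{lemma}\label{lem:good}
There are constants $C_0$ and $c_p$, depending only on $p$, such that the following hold jointly with probability at least $1-\epsilon/8$.
\begin{enumerate}
\item[(i)] For all $z\in\Lambda^+$ and $0\le j\le5\ell$, the annulus $\Lambda(z,j+\ell)\setminus\Lambda(z,j)$ contains a safe circuit around its hole. In particular, $k(z)\le\ell$.
\item[(ii)] All safe clusters that meet $\Lambda^+$ and have diameter at least $\ell$ are one and the same infinite cluster.
\item[(iii)] Every horizontal or vertical segment of at most $2\rho$ states in $\Lambda^+$ satisfies $\sum_zk(z)^2\le C_0\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By duality and Lemma~\ref{lem:perc}(i), a given annulus violates (i) with probability $O(\ell e^{-c\ell})$.

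A finite safe cluster that contains $z$ and has diameter at least $\ell$ is surrounded by an unsafe $*$-circuit of some diameter $j\ge\ell$.
This circuit lies in $\Lambda(z,j)$, so the probability is $O(\sum_{j\ge\ell}j^2e^{-cj})$.
Almost surely, every box is surrounded by a safe circuit, so the infinite cluster is unique.

For (iii), $k(z)$ has an exponential tail, so $\E k(z)^2\le C'$ for some $C'=C'(p)$.
The variable $\zeta_z=\min(k(z),\ell)^2/\ell^2\in[0,1]$ depends only on $\Lambda(z,\ell)$.
Split a segment into residue classes modulo $2\ell+1$.
Each class has at most $2\ell^3$ independent variables, of total mean at most $2C'\ell$.
Since $\E e^{\zeta_z}\le e^{2\E\zeta_z}$, their sum exceeds $(4C'+1)\ell$ with probability at most $e^{-\ell}$.
Outside these events, (i) implies (iii) with $C_0=3(4C'+1)$.

The total failure probability is at most $(n\ell)^{O(1)}e^{-\Omega(\ell)}$, which is at most $\epsilon/8$ for large $c_p$.
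\end{proof}

\begin{lemma}\label{lem:exec}
There is an integer $C=C(p)$ such that every policy of the relaxed problem, with value $\hat V$, can be executed by a safe policy $\pi$ with $V^\pi\ge\hat V-3\epsilon/8-\eta_{2\ell}(r)$.
\end{lemma}

\begin{proof}
Let $\Cl$ be the safe cluster of $s_0$, and let $\bar\Cl$ consist of $\Cl$ and its neighbors.
To \emph{search} a box is to traverse, depth first, the safe states reachable inside it and return to the starting point.
The time for a search, and for a later walk to any state found, is linear in the area of the box.

\emph{Imitating a jump.}
Assume the event of Lemma~\ref{lem:good}, and assume that $\Cl$ is infinite.
To advance from $z\in\Cl\cap\Lambda^+$ in an axis direction, search the boxes of radii $1,2,4,\dots$ around $z$ until a state farther along that ray is found.
Then walk to the nearest one found.
The circuit defining $k(z)$ meets the ray.
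It is also joined to $z$ inside $\Lambda(z,k(z))$, because $\Cl$ is infinite.
So the advance takes time $O(k(z)^2)$ and covers a distance between $1$ and $\ell$.

Suppose that the real agent is within $\|\cdot\|_\infty$-distance $2\ell$ of the virtual agent, which jumps to $y$.
The real agent advances horizontally until it reaches or passes the column of $y$, and then does the same vertically.
It arrives in $\Lambda(y,\ell)$ in time $O(C_0\rho)$, by Lemma~\ref{lem:good}(iii).
It then searches $\Lambda(y,6\ell)$.
This search visits all of $\Cl\cap\Lambda(y,5\ell)$, since every such state is joined inside the box to the circuit around $\Lambda(y,5\ell)$.
Choose $C$ so that all of this, with one further walk inside the box, takes time at most $C\rho=B$.

If $y\in\Cl$, or if the virtual agent next walks from $y$ into $\Cl$, the real agent uses the further walk to join it.
It then copies the virtual walks until the next jump.
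Otherwise, the virtual agent remains at $y$ or in a single finite cluster containing or adjacent to $y$.
By Lemma~\ref{lem:good}(ii), it stays in $\Lambda(y,\ell)$ until it jumps or stops.
The real agent simulates these steps without moving, so the distance condition holds at the next jump.

\emph{Stopping.}
If the virtual agent stops in $\Cl$, the real agent stops at the same state.
If it stops at $x\notin\Cl$, choose a box $\Lambda(z,2\ell)\ni x$ on which $r\ge r(x)-\eta_{2\ell}(r)$.
This box lies in $\Lambda(y,5\ell)$, and it meets $\Cl$ by Lemma~\ref{lem:good}(i) and (ii).
The real agent uses the further walk to stop there.

\emph{The labels shown to the virtual agent.}
Let $\omega$ be the true labels, and let $\omega'$ be an independent private copy.
The virtual agent is shown the true label of a state if the real agent has seen it, and the label in $\omega'$ otherwise.
Let $\tilde\omega$ equal $\omega$ on $\bar\Cl$ and $\omega'$ elsewhere.
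Given $\Cl$, the labels outside $\bar\Cl$ retain their product law.
Hence $\tilde\omega$ has the prior law, and its cluster of $s_0$ is again $\Cl$.
The real agent sees nothing outside $\bar\Cl$, so it moves as if the world were $\tilde\omega$.

Suppose that $\tilde\omega$ satisfies the event of Lemma~\ref{lem:good}.
The initial phase is copied exactly.
A jump occurs only after the agent has left $\Lambda(s_0,\ell)$, in which case $\Cl$ is infinite.
Whenever the virtual agent looks around, either the real agent is at the same state, or the virtual agent is in $\Lambda(y,\ell)$ and the real agent has seen all of $\bar\Cl\cap\Lambda(y,\ell+1)$.
By induction, the virtual agent is always shown $\tilde\omega$.
The real agent uses no more time, so it loses at most $\epsilon/8+\eta_{2\ell}(r)$ relative to the virtual payoff.

The remaining event has probability at most $\epsilon/8$, and relaxed payoffs are at most $2$.
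On that event, the real agent stops if an advance fails by radius $2\ell$ or an instruction cannot be carried out on states seen to be safe.
It is therefore always safe, and the bound follows.
\end{proof}

\section*{E. Main Theoretical Results}

We begin with Theorem~\ref{thm:memory}, on which Theorems~\ref{thm:super} and~\ref{thm:ctp} depend.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:memory}}]
We may decrease $\delta$ so that $\delta\le1/(2H)$.
Set
\[
b=C_*B^2,\qquad\lambda=36C^2\log(2|S|^4/\delta),\qquad K=\lceil32C\lambda b\rceil.
\]
By Lemma~\ref{lem:main}, $b\ge\max(a,B)$.
Let $U(x)$ be the optimal log-value from $x$ before any observation.
Lemma~\ref{lem:index} gives $I\le U\le I+b$.
Suppose for now that we have a function $\hat U$ with $|\hat U-I|\le3b$.

\emph{The window problem can be solved exactly.}
Every integer at least $K$ is a sum of integers in $[K,2K)$.
So a guided trajectory has $\hat U(x_t)-\hat U(x_u)\ge8b$ for all $t-u\ge K$.
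Vertices within distance $\rho$ differ in $\hat U$ by at most $B+6b\le7b$.
Hence $N(x_t)\cap N(x_u)=\emptyset$ for all $t-u\ge K$.
The available actions, the constraint \eqref{eq:guided}, and the law of the next observation are thus determined by the last $2K$ vertices and their features.
Backward induction over $|S|^2$ actions takes time $|S|^{O(1)}(\beta\nu)^{O(K)}$.

\emph{Its value is nearly optimal.}
Run the optimal policy from any situation $(x,\{x\},\kappa)$, and apply Lemma~\ref{lem:drift} with $n=|S|^2$.
Here $c_\tau<nb$, and the leader is always one of $x_0,\dots,x_t$.
With $\Q$-probability at least $1-\delta$, all pairs with $t-u\ge K$ satisfy
\[
I(x_t)-I(x_u)\ge(t-u)/2-14C\lambda b\ge2C\lambda b\ge14b.
\]
The trajectory is then guided.
Follow the optimal policy, but stop just before any violation of \eqref{eq:guided}.
By the definition of $\Q$, this retains at least a $1-\delta$ fraction of the value.
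In particular, the log-values of the window problem differ from $U$ by at most $2\delta/\theta\le1\le b$, since $\theta\ge1/H$.

\emph{Finding $\hat U$.}
List the nonconstant features that are visible somewhere as $\xi_1,\dots,\xi_f$, where $f\le|S|\log_2\nu$.
Fix a possible value for each.
Let model $j$ condition on these values for $\xi_{j+1},\dots,\xi_f$, and write $U_j$ and $I_j$ for its log-values and index.
Model $0$ is deterministic, so $U_0$ is given by shortest paths.

We claim that $|U_j-U_{j-1}|\le b$.
The two models behave identically until the agent first arrives at a vertex $y$ that sees $\xi_j$.
Condition model $j$ on the earlier observations, and let $I'$ be the resulting index.
Whatever is seen at $y$, in either model, the ensuing log-value lies in $[I'(y),I'(y)+b]$.
So the two problems differ only in their continuation values at this moment, and by a factor of at most $e^{\theta b}$.
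This proves the claim.

Consequently, a function within $b$ of $U_{j-1}$ is within $3b$ of $I_j$.
Solving the window problem with this function gives one within $b$ of $U_j$.
After $f$ rounds, we have the required policy for the original model.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:super}}]
A safe policy, with its idle steps removed and cut off at time $n$, is feasible in the relaxed problem.
Since $\gamma^n\le\epsilon/8$, the relaxed optimum is at least $V^*-\epsilon/8$.

The initial phase has $ne^{O(\ell^2)}$ combinations of time, position and observed labels.
At each exit from $\Lambda(s_0,\ell)$, what remains is a jump model with a conditioned prior.
Solve it by Theorem~\ref{thm:memory} with $\delta=\epsilon/8$, and then optimize the initial phase by backward induction.
Relaxed values are at most $2$, so the resulting policy has value $\hat V\ge V^*-3\epsilon/8$.
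Lemma~\ref{lem:exec} gives a safe policy with
\[
V^*\ge V^\pi\ge\hat V-3\epsilon/8-\eta_{2\ell}(r),
\]
and both claimed inequalities follow.

Finally, $\beta=O(\ell^8)$, $\nu\le32$ and $K=O(\ell^9)$.
The total time is $\exp(O(\ell^9\log\ell))$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
Deciding whether a finite induced subgraph of $\mathbb{Z}^2$ has a Hamiltonian circuit is NP-complete \citep{itai1982}.
A standard gadget turns this into a question about paths.
Let $u$ be the leftmost vertex of the top row.
We may assume that it has degree two, so every Hamiltonian circuit uses the edge from $u$ to $u+(1,0)$.
Add the vertices $u+(-1,1)$, $u+(0,1)$, $u+(1,1)$ and $u+(1,2)$.
The first and last have degree one.
The new induced graph $\Gamma$ has a Hamiltonian path from $v_1=u+(-1,1)$ exactly when the old graph has a Hamiltonian circuit.
Let $m$ be its number of vertices, which we may assume to be large.

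\emph{The instance.}
For $k>m+1$, declare $\partial\Lambda(0,k)$ safe and let the states inside be safe with probability $p$.
Let $q$ be the probability that a safe path joins $\partial\Lambda(0,k)$ to $\Lambda(0,m)$.
We can choose $k\le m^{O(1)}$ so that
\[
m^{-O(1)}\le q\le1/m.
\]
For $p<p_c$, take $k=m+\lceil c'\log m\rceil$ with a large constant $c'$, and use Lemma~\ref{lem:perc}(ii) and $q\ge p^{k-m}$.
For $p=p_c$, take $k=m^{c'}$ and use Lemma~\ref{lem:perc}(iii).

Put $R=m^3k^2$ and $H=mR$.
For each vertex $v$ of $\Gamma$, set $r=1$ on the \emph{site} $\Lambda(Rv,m)$ and $p(s)=1$ on the \emph{ring} $\partial\Lambda(Rv,k)$.
For each edge, set $p(s)=1$ on a straight corridor between the two rings.
All other values are $p(s)=p$ and $r(s)=0$.
The agent starts on the ring of $v_1$.
Call $v$ \emph{open} if its site is joined to its ring by a safe path.
Vertices are open independently with probability $q$, and only open sites can be reached.

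\emph{The gap.}
Define
\[
\Phi=\sum_{i=1}^mq(1-q)^{i-1}\gamma^{(i-1)R}.
\]
Each term lies in $[q/12,q]$, so $mq/12\le\Phi\le mq$.
Changing each exponent of $\gamma$ by $O(mk^2)$ changes the sum by a factor of $1\pm O(m^{-3})$.

If there is a Hamiltonian path from $v_1$, the agent can follow it and search the interior of each ring in time $O(k^2)$.
Hence $V^*\ge(1-O(m^{-3}))\Phi$.

For any safe policy, list the vertices $v_1,v_2,\dots$ in the order in which it first steps on their rings, at times $0=T_1<T_2<\cdots$.
Before $T_i$, it has seen no label inside the ring of $v_i$.
So $v_i$ exists and is the first open vertex with probability at most $q(1-q)^{i-1}$.
The payoff in that case is at most $\gamma^{T_i}$.
Also, $T_{i+1}-T_i\ge R\|v_{i+1}-v_i\|_1-4k$.
Therefore $V^*\le(1+O(m^{-3}))\Phi$.

If there is no Hamiltonian path from $v_1$, every full list has two consecutive vertices at distance at least two, since $\Gamma$ is induced.
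The bound on $T_m$ then grows by $R$.
As $1-\gamma^R\ge1/(2m)$, the last term loses at least $q/(24m)$, and
\[
V^*\le\Bigl(1-\frac{1}{24m^2}+O(m^{-3})\Bigr)\Phi.
\]

Choose $c$ so that $H^{-c}\le q/m^2$ and $H^{1/c}\le m$.
Then $\eta_j(r)=0$ for $j\le H^{1/c}$.
Approximate $V^*$ within $H^{-c}$ for $\Gamma$, and also for a straight path of $m$ vertices started at one end.
The second answer is $(1\pm O(m^{-3}))\Phi$.
The ratio of the two answers thus decides whether $\Gamma$ has the required path.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ctp}}]
Let the graph have $n$ vertices and goal $z$.
Round the lengths up to multiples of $1/j$, where $j=\lceil4Cn/\epsilon\rceil$.
This multiplies each length by at most $1+1/j$.
The minimum expected length is at most $Cn$, so it grows by at most $\epsilon/4$.
Call the new minimum $\mathrm{OPT}$.

Form a jump model with $\rho=1$.
The features are the edge lengths, $N(x)$ contains those incident to $x$, and walks have the rounded durations.
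Set
\[
T=2Cn^2,\qquad\gamma=\Bigl(1-\frac{\epsilon}{jT^2}\Bigr)^j,\qquad\delta=\frac{\epsilon^2}{4T^2},\qquad r(x)=\gamma^{C\,d(x,z)}.
\]
Then $\epsilon/T^2\le\theta\le2\epsilon/T^2$.
By Jensen's inequality, the optimal value of this model is at least $\gamma^{\mathrm{OPT}}$.

Take the policy of Theorem~\ref{thm:memory}.
Replace each jump by a walk along the same edge, and after stopping, go to $z$ along a path with the fewest edges.
The length travelled is at most $\mathcal{L}=c_\tau+C\,d(x_\tau,z)\in[0,T]$, and $\E\gamma^{\mathcal{L}}\ge(1-\delta)\gamma^{\mathrm{OPT}}$.
Hoeffding's lemma gives $\log\E\gamma^{\mathcal{L}}\le-\theta\,\E\mathcal{L}+\theta^2T^2/8$.
Hence
\[
\E\mathcal{L}\le\mathrm{OPT}+2\delta/\theta+\theta T^2/8\le\mathrm{OPT}+3\epsilon/4.
\]

Here $\beta\le\Delta+1$, $\nu\le\Delta^\Delta$ and $K=O(\log(n/\epsilon))$, so the number of operations is polynomial.
The test \eqref{eq:guided} compares a ratio of two values with $\gamma^{-8b}$.
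All values are rational and have polynomially many bits, because each dynamic program has at most $n^2$ stages.
\end{proof}

\end{document}
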